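# A grid-free proof of the approximation theorem for a class of nonconvex programming problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the approximation theorem of Shen and Wang. The problem is to minimize, over a polytope, a monotone function of a fixed number $k$ of positive linear forms, where the function grows at most polynomially under scaling. We replace the grid and its pruning by a recursion of depth at most $k-1$. One extremal choice proves the approximation guarantee. Counting branches gives the stated running time, apart from $k$ additional linear programs. Some change of algorithm is necessary: two examples show that the original algorithm, as printed, attains neither the guarantee nor the stated count.

**MSC:** 90C26; 90C30; 68W25

**Keywords:** nonconvex programming; low-rank function; recursive decomposition; approximation algorithm; computational complexity

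## 1 Introduction

We study the nonconvex program

$$
(\mathrm P):\quad \begin{cases}\min\ f(x)=\varphi(a_1^\top x,\dots,a_k^\top x),\\ \text{s.t. } x\in\Omega=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\},\end{cases}
$$

in which $k\ge2$, the set $\Omega$ is nonempty and bounded, and $\varphi:\mathbb R^k\to\mathbb R_+$ is continuous. The assumptions of Shen and Wang [1] are in force throughout:

- (A1) $\varphi$ is nondecreasing in each variable;
- (A2) there is a constant $c>0$ such that $\varphi(\lambda y)\le\lambda^c\varphi(y)$ whenever $y\in\mathbb R^k_+$ and $\lambda>1$;
- (A3) each form $a_i^\top x$ is positive on $\Omega$.

Problem (P) is NP-hard already for a product of two linear functions [2]. Goyal and Ravi [3] gave a fully polynomial-time approximation scheme (FPTAS) for a class of quasi-concave objectives of fixed rank. Mittal and Schulz [4] dispensed with quasi-concavity. They computed an approximate Pareto set of the $k$ forms, in the sense of Papadimitriou and Yannakakis [5], on a $k$-dimensional geometric grid. Shen and Wang [1] used a grid of dimension $k-1$ and minimized the last form exactly at each grid point. Herzel et al. [6] developed this type of construction for general multiobjective problems.

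To state the result of [1], let $\hat x$ minimize $a_k^\top x$ over $\Omega$, and put

$$
l_i=\min_{x\in\Omega}a_i^\top x,\qquad u_i=\max_{x\in\Omega}a_i^\top x,\qquad U=\max_{i<k}\frac{u_i}{l_i},\qquad L=\min_{i<k}\frac{u_i}{a_i^\top\hat x}.
$$

Then $l_i>0$ and $1\le L\le U$. Theorems 2 and 3 of [1] assert that, for fixed $k$ and $\varepsilon\in(0,1)$, a feasible point with value at most $1+\varepsilon$ times the optimum is found in time

$$
O\!\left(\log\frac UL\cdot\frac{c^{k-1}\xi^{k-2}}{\varepsilon^{k-1}}\cdot\operatorname{cost}(|\pi|,n)\right).\tag{1.1}
$$

Here logarithms are natural, and $\xi\in[\log L,\log U]$ satisfies

$$
(k-1)\,\xi^{k-2}\log\frac UL=(\log U)^{k-1}-(\log L)^{k-1}.\tag{1.2}
$$

As in [1], time is measured by charging $\operatorname{cost}(|\pi|,n)$, where $|\pi|$ is the input size, for each linear program over $\Omega$ with at most $k-1$ additional inequalities. The bound (1.1) vanishes when $L=U$, so it has to be read as excluding a constant number of linear programs. In [1] these are the $2k$ programs that determine the $l_i$, the $u_i$ and $\hat x$.

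The purpose of this article is to prove this guarantee and this bound by a shorter route. We minimize the last form. If the minimizer is a poor substitute for an optimal solution, then some other form is too large at it. We branch on which form this is and on how far it must be lowered. On the correct branch that form never needs attention again.

The resulting proof has three features. First, it needs no equivalent problem, enclosing box or grid. Second, it needs no pruning stage, because the factor $\log(U/L)$ comes directly from the number of branches at the root. Third, it involves no rounding at the boundary of a box. Such rounding makes Theorems 2 and 3 of [1] false for the algorithms printed there (Section 5). We therefore prove the theorem as the statement that an algorithm with this guarantee and running time exists.

Several ingredients come from earlier work. The linear subproblem is the classical budget-constrained one, also used in [1, 6], and the idea of saving work by means of $\hat x$ is from [1]. The passage from approximating the forms to approximating $f$ is that of [4]. For two objectives, setting the next bound by dividing a previous value by $1+\varepsilon$ occurs in the greedy method described by Diakonikolas and Yannakakis [7, Section 3.2.1]. In exact multiobjective integer programming, Klein and Hannan [8] require an improvement in one of the other objectives, and Özlen and Azizoğlu [9] recurse on the objectives. Bounded search trees are a standard tool [10]. What is added here is a branching rule that settles a form in a single step, and the proof of (1.1) that it yields.

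Section 2 describes the decomposition. Section 3 gives the algorithm and its complexity, and compares the proof with earlier ones. Section 4 concludes, and Section 5 contains the two examples.

## 2 Linear subproblem and its decomposition technique

### 2.1 Linear subproblem

Fix $q>1$. For a polytope $K\subseteq\Omega$, consider

$$
\mathrm{LP}(K):\quad\begin{cases}\min\ a_k^\top x,\\ \text{s.t. } x\in K.\end{cases}
$$

Given an optimal solution $z$ of $\mathrm{LP}(K)$, define

$$
K_{ij}=\{x\in K\mid a_i^\top x\le q^{-j}a_i^\top z\},\qquad i=1,\dots,k-1,\quad j=1,2,\dots.\tag{2.1}
$$

These sets shrink as $j$ grows. Since $a_i^\top x\ge l_i$ on $\Omega$,

$$
K_{ij}\ne\emptyset\quad\Longrightarrow\quad q^j\le\frac{a_i^\top z}{l_i}\le U.\tag{2.2}
$$

### 2.2 Recursive decomposition technique

We form a tree whose nodes are triples $(K,I,z)$, where $z$ solves $\mathrm{LP}(K)$ and $I$ is the set of indices not yet used. The root is $(\Omega,\{1,\dots,k-1\},\hat x)$. For every $i\in I$ and every $j\ge1$ with $K_{ij}\neq\emptyset$, the node $(K,I,z)$ has one child $(K_{ij},I\setminus\{i\},z')$, where $z'$ is any solution of $\mathrm{LP}(K_{ij})$. The tree has depth at most $k-1$, and it is finite by (2.2).

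**Theorem 1** *For every $x^*\in\Omega$, some node $(K,I,z)$ satisfies*

$$
a_i^\top z\le q\,a_i^\top x^*,\qquad i=1,\dots,k.\tag{2.3}
$$

*Proof* Call a node $(K,I,z)$ *tight* if $x^*\in K$ and, for each $i<k$ outside $I$, the inequality $a_i^\top x\le q\,a_i^\top x^*$ holds for all $x\in K$. The root is tight. Choose a tight node $(K,I,z)$ with $|I|$ smallest. Then (2.3) holds for $i<k$ outside $I$ because $z\in K$, and for $i=k$ because $a_k^\top z\le a_k^\top x^*$.

Suppose that (2.3) fails for some $i\in I$. Then $x^*\in K_{i1}$. Take the largest $j$ with $x^*\in K_{ij}$. As $x^*\notin K_{i,j+1}$, every $x\in K_{ij}$ satisfies

$$
a_i^\top x\le q^{-j}a_i^\top z<q\,a_i^\top x^*.
$$

So the child belonging to $K_{ij}$ is tight, contrary to the minimality of $|I|$. □

## 3 Algorithm and its computational complexity

### 3.1 $\varepsilon$-approximation algorithm

The algorithm traverses the tree and keeps the best point that it meets.

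> **Algorithm 1** Recursive decomposition
>
> **Step 0** Set $q=(1+\varepsilon)^{1/c}$. Solve $\mathrm{LP}(\Omega)$ to obtain $\hat x$, and set $\tilde x=\hat x$.
>
> **Step 1** Call Search$(\Omega,\{1,\dots,k-1\},\hat x)$ and return $\tilde x$.
>
> **Procedure** Search$(K,I,z)$
>
> 1. If $f(z)<f(\tilde x)$, set $\tilde x=z$.
> 2. For each $i\in I$, solve $\mathrm{LP}(K_{i1}),\mathrm{LP}(K_{i2}),\dots$ until one is infeasible. For each feasible $\mathrm{LP}(K_{ij})$, with solution $z'$, call Search$(K_{ij},I\setminus\{i\},z')$.

**Theorem 2** *Assume (A1)–(A3), let $\varepsilon>0$, and let $x^*$ be an optimal solution of (P). Algorithm 1 returns a point $\tilde x\in\Omega$ with*

$$
f(\tilde x)\le(1+\varepsilon)f(x^*).
$$

*Proof* Take $z$ from Theorem 1. By (A1) and (A2),

$$
f(\tilde x)\le f(z)\le\varphi(q\,a_1^\top x^*,\dots,q\,a_k^\top x^*)\le q^cf(x^*)=(1+\varepsilon)f(x^*).\qquad\square
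$$

### 3.2 Computational complexity of the algorithm

**Theorem 3** *Assume (A1)–(A3) and let $0<\varepsilon\le1$. Algorithm 1 solves at most*

$$
k+k\cdot k!\left(\frac{2c}{\varepsilon}\right)^{k-1}(\log U)^{k-2}\log\frac UL\tag{3.1}
$$

*linear programs, each over $\Omega$ with at most $k-1$ additional inequalities. For fixed $k$, its running time apart from $k$ of these programs is therefore bounded by (1.1).*

*Proof* Put $\alpha=\log_q(U/L)$ and $\beta=\log_qU$. A node of depth $d\ge1$ is determined by the pairs $(i_1,j_1),\dots,(i_d,j_d)$ leading to it. The indices are distinct, so there are at most $(k-1)!$ choices for them. By (2.2), each exponent is a positive integer not exceeding $\beta$. Moreover $j_1\le\alpha$, since at the root

$$
\frac{a_i^\top\hat x}{l_i}=\frac{u_i/l_i}{u_i/a_i^\top\hat x}\le\frac UL .
$$

Thus there are at most $(k-1)!\,\alpha\beta^{d-1}$ nodes of depth $d$. If the root has a child at all, then $\beta\ge1$. Summing over $d\le k-1$, the tree has in every case at most $1+k!\,\alpha\beta^{k-2}$ nodes.

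Each node accounts for one feasible program and at most $k-1$ infeasible ones. Since $1/\log q=c/\log(1+\varepsilon)\le2c/\varepsilon$, this proves (3.1). Finally, $0\le\log L\le\log U$ gives

$$
(\log U)^{k-2}\log\frac UL\le(\log U)^{k-1}-(\log L)^{k-1},
$$

so (1.1) follows from (1.2). □

The theorems hold for every numbering of the forms. In particular they hold for the numbering of [1], in which $u_k/l_k$ is the largest ratio. Finding that numbering takes the same $2k$ preparatory programs as in [1].

**Remark** (bit complexity) Let $k$ be fixed, let the data and $\varepsilon\in(0,1]$ be rational, and suppose that values of $\varphi$ at rational points can be compared in polynomial time. Round $c$ up to an integer, which preserves (A2), and use the rational number $q=1+\varepsilon/(2c)$. Then $q^c\le e^{\varepsilon/2}\le1+\varepsilon$ and $1/\log q\le4c/\varepsilon$, so both proofs apply, with $4c$ in place of $2c$ in (3.1).

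Vertices of rational polytopes have polynomial encoding length, and rational linear programs can be solved in polynomial time [11]. Hence $\log U$ is polynomially bounded in the input size. Each factor $q^{-j}$ that is used has $j\le\log_qU+1$, so its encoding length is polynomial in the input size and $1/\varepsilon$. Encoding lengths thus grow at most polynomially from a node to its child, and the depth is at most the constant $k-1$. The algorithm is therefore an FPTAS.

**Comparison with [1, 4, 6]:** The shortest earlier route to an FPTAS that we know combines the $(k-1)$-dimensional grid, as treated in [6], with the inequality from [4] used in Theorem 2. That argument is also brief, but it gives only $O((1+c\varepsilon^{-1}\log U)^{k-1})$ linear programs. This does not imply (1.1), because $\log(U/L)$ can be arbitrarily small while $\log U$ is large (Example 2).

The only earlier argument that we know for (1.1) is that of [1]. It proves an equivalence with a problem in $n+k-1$ variables, covers a box by a grid, and compares surrogate objective values at the grid points. It then proves a pruning proposition, passes to a second algorithm, and estimates a difference of two products. The present proof replaces these steps by the choice of a tight node and the implication (2.2). Its constant factor $k\cdot k!$ grows quickly with $k$, which does not affect the theorem, where $k$ is fixed.

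## 4 Conclusions

Under (A1)–(A3) and for fixed $k$, the guarantee and the running time stated in [1] follow from the single branching rule (2.1), up to an unavoidable constant number of linear programs. Each correct branch settles one form, which explains the exponent $k-1$. The first branch starts from $\hat x$, which explains the factor $\log(U/L)$.

## 5 Results and discussion

It remains to justify changing the algorithm. Nothing in this section is used in the proofs above.

The grid of [1] consists of the points $v\in\mathbb R^{k-1}$ whose coordinates have the form $v_i=l_iq^{j}\le u_i$, with $j\ge0$ an integer and $q=(1+\varepsilon)^{1/c}$. At each such point, $a_k^\top x$ is minimized over $\Omega$ subject to $a_i^\top x\le v_i$ for $i<k$. The improved algorithm of [1] skips the points at which $\hat x$ is feasible and uses $\hat x$ for them.

In both examples $k=n=3$, $a_i^\top x=x_i$, $\varphi(y)=\max\{y_1,0\}$ and $c=1$. We fix $\varepsilon\in(0,1)$ and put $M=(1+\varepsilon)^m$ for an integer $m\ge2$. All assumptions of [1] hold, including linear independence of the $a_i$ and maximality of $u_3/l_3$.

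**Example 1** Let $\Omega$ be the segment joining $(M,1,1)$ and $(1,1+\varepsilon/2,2M)$. Every grid point has $v_2=1$. The only point of $\Omega$ with $x_2\le1$ is $\hat x=(M,1,1)$, so neither algorithm of [1] can return any other point. Its value is $M$, whereas the optimum is $1$. The step that fails is inequality (3.2) of [1], which needs a grid point above the optimal solution. One more layer of grid points in each coordinate would repair this step.

**Example 2** For $0<\delta<\varepsilon$, let $\Omega$ be the triangle with vertices $(1+\delta,1,1)$, $(1,M,2M)$ and $(M,1,2M)$. Then $\hat x=(1+\delta,1,1)$, $U=M$ and $U/L=1+\delta$. None of the $m+1$ grid points $(1,(1+\varepsilon)^j)$, $0\le j\le m$, is skipped. Yet for each $m$ the number of programs allowed by (1.1) tends to zero as $\delta\to0$. So the count fails for the improved algorithm of [1], even if the extra layer is added and an additive constant is allowed. On the same instance, Algorithm 1 above solves three linear programs, since $K_{11}$ and $K_{21}$ are empty at the root.

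These examples concern the particular grid of [1] and do not exclude other grids. By Theorems 2 and 3, the performance announced in [1] is attainable.
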